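# Adaptive Sliding-Mode Control of a Reaction–Diffusion Process: Exact Plant Condition, Convergence in the Maximum Norm and Sharp Orders of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive relay controller of Mayr, Pisano, Koch and Reichhartinger is analysed for a one-dimensional reaction–diffusion process with bounded measurable matched disturbances of unknown size. The law admits a stabilizing tuning if and only if the principal Dirichlet eigenvalue of the process is positive. In that case all proportional gains, including destabilizing ones, are allowed once the adaptation rate $\gamma$ exceeds a threshold. With such a tuning, monodirectional adaptation drives the state to zero in the maximum norm, and no bound on the disturbance derivative is needed. For bidirectional adaptation above the threshold, with the same adaptation parameters at all actuators, the worst-case ultimate error is determined at every point up to constant factors. For Lipschitz disturbances it has order $\gamma^{-1}$. For merely bounded ones it has order $\gamma^{-1/3}$ at the actuators and $\gamma^{-1}$ away from them. The stability results extend to collocated in-domain actuators and give an input-to-state estimate for bounded unmatched disturbances.

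## 1 Introduction

Thermal and chemical processes are often modelled by parabolic partial differential equations (PDEs) with uncertain coefficients and boundary actuation. A relay feedback rejects a matched disturbance if its amplitude is large enough. When the size of the disturbance is unknown, the amplitude can be adapted online [3]. The adaptation is called monodirectional if the amplitude can only grow, and bidirectional if it can also decrease, for example through a leakage term [4].

Monodirectional adaptation was applied to a diffusion process in [2]. The closest work is [1], which treats both types for a process with diffusivity $\theta(x)\ge\theta_m$ and reaction coefficient $\lambda(x)\le\lambda_M$. Its main theorem assumes $\lambda_M<\pi^2\theta_m/4$ and lower bounds on the proportional gains. For monodirectional adaptation it gives convergence in $L_2$, provided that the disturbance derivatives are bounded. For bidirectional adaptation it gives an ultimate $L_2$ bound of order $\gamma^{-1/2}$ in the adaptation rate.

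Related results use other information or other feedback structures. Sliding-mode designs for an unstable heat equation with a known model are given in [6]. Non-adaptive relays with pointwise in-domain actuation are studied in [5], and an adaptive counterpart is proposed as further work in [1]. Stable zero dynamics is the classical hypothesis of high-gain adaptive control [7]. Funnel control [8] and deadzone-adapted control [9] achieve an assigned residual error. For finite-dimensional plants of relative degree one, Lipschitz disturbances and a projection-based adaptive law, the residual order $\gamma^{-1/2}$ is shown to be attained in [10].

### 1.1 Contribution and paper structure

The control law of [1] is kept unchanged, and its main theorem is improved as follows.

1. The restriction on $\lambda_M$ is replaced by positivity of the principal Dirichlet eigenvalue, which is also necessary. This covers $\lambda_M<\pi^2\theta_m$.
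2. For such plants, the conditions on the proportional gains can be dropped if the adaptation is fast enough. The required rate is cubic in the size of a destabilizing gain, and this exponent is optimal.
3. Both conclusions of [1] hold in the maximum norm for bounded measurable disturbances. This applies to the new tunings and to all tunings allowed in [1].
4. For fast bidirectional adaptation with equal parameters, the worst-case ultimate error is bounded above and below by the same explicit spatial profile. The adaptive gain is shown to follow the fading peak of the disturbance.

The Lyapunov function of [1] is replaced by comparison arguments. The key step is to show that the relay amplitude is close to the disturbance magnitude whenever the output is nonzero. The adaptation law then forces the output to be small on average. The passage from averages to pointwise bounds uses classical parabolic estimates [12, 13], and the use of positive weights in maximum-norm estimates follows [11].

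Section 2 describes the plant. Section 3 treats stability, Section 4 treats accuracy, and Section 5 concludes.

### 1.2 Notation

The norms of $L_2(0,1)$ and $L_\infty(0,1)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $H^1=H^1(0,1)$. The profile $z(\cdot,t)$ is written $z(t)$. Further, $r^\pm=\max\{\pm r,0\}$, and $\operatorname{osc}$ denotes supremum minus infimum.

Positive constants $c,C$ may change from line to line. They depend only on the plant and on the rate $\varrho$ fixed below. They never depend on controller parameters, disturbances or initial data. Constants $C'$ may also depend on the controller parameters.

## 2 Problem formulation

Collocated sensors and actuators are placed at nodes $0=x_0<\dots<x_N=1$. The case $N=1$ is the boundary control problem of [1]. The intervals between consecutive nodes are called cells, $\Delta$ is the largest cell length, and $\delta(x)$ is the distance from $x$ to the nearest node. With $y_i(t)=z(x_i,t)$, the process is

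$$
\begin{aligned}
z_t&=[\theta(x)z_x]_x+\lambda(x)z &&\text{in each cell},\\
-b_0z_x(0,t)+a_0y_0&=u_0+\psi_0,\\
b_Nz_x(1,t)+a_Ny_N&=u_N+\psi_N,\\
b_i[z_x(x_i^-,t)-z_x(x_i^+,t)]+a_iy_i&=u_i+\psi_i, &&0<i<N,
\end{aligned}\tag{1}
$$

with $z(0)=z_0\in L_2(0,1)$. The next two assumptions hold throughout.

**Assumption 1.** $\theta\in C^1[0,1]$, $0<\theta_m\le\theta\le\theta_M$, $\lambda\in L_\infty(0,1)$, $a_i\in\mathbb R$ and $b_i>0$.

**Assumption 2.** The $\psi_i$ are measurable, and $|\psi_i(t)|\le\Phi$ for all $t\ge0$, with $\Phi$ unknown.

Let $\mathcal V_0$ be the subspace of $H^1$ of functions vanishing at all nodes, and put

$$
\mathfrak a(v,w)=\int_0^1(\theta v'w'-\lambda vw)\,dx,\qquad
\mu=\min_{v\in\mathcal V_0,\ \|v\|_2=1}\mathfrak a(v,v).
$$

Thus $\mu$ is the principal Dirichlet eigenvalue, that is, the decay rate of the sliding motion.

**Assumption 3.** $\mu>0$.

Under this assumption a rate $\varrho\in(0,\mu)$ is fixed arbitrarily. Wirtinger's inequality gives $\mu\ge\pi^2\theta_m/\Delta^2-\lambda_M$. Hence Assumption 3 holds for $N=1$ if $\lambda_M<\pi^2\theta_m$, and for any $\lambda$ if the nodes are dense enough.

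## 3 Controller synthesis

The law of [1] is applied at each node:

$$
u_i=-k_iy_i-M_i\operatorname{sign}(y_i),\qquad
\dot M_i=-\alpha_iM_i+\gamma_i|y_i|,\tag{2}
$$

where $k_i\in\mathbb R$, $\gamma_i>0$, $\alpha_i\ge0$ and $M_i(0)\ge0$. Define

$$
\bar k_i=k_i+a_i,\quad \eta_i=\frac{\theta(x_i)}{b_i},\quad
\kappa=\max_i|\bar k_i|,\quad \alpha=\max_i\alpha_i,\quad
\gamma=\min_i\gamma_i,\quad h=\gamma^{-2/3},
$$

and

$$
\mathfrak a_k(v,w)=\mathfrak a(v,w)+\sum_i\eta_i\bar k_i\,v(x_i)w(x_i),\qquad
\nu(k)=\min_{v\in H^1,\ \|v\|_2=1}\mathfrak a_k(v,v).
$$

The function $\nu$ is concave, hence continuous. The modulus of a minimizer is again a minimizer. It is strictly positive, since at a zero its flux would vanish too, and ODE uniqueness would make it vanish identically. In particular,

$$
\nu(k)<\mu\quad\text{for all }k.\tag{3}
$$

Either of the following two tuning conditions will be sufficient:

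$$
\nu(k)>0,\tag{4}
$$

$$
\gamma\ge\Gamma\,(1+\kappa^2+\alpha)^{3/2}.\tag{5}
$$

Here $\Gamma\ge1$ depends only on the plant and on $\varrho$. Condition (4) does not restrict the adaptation parameters, while (5) can be met for any $k_i$. The common part of the proof of [1, Theorem 1] shows that both tunings used there satisfy (4).

### 3.1 Well posedness of the closed-loop system

A solution consists of absolutely continuous gains obeying the adaptation law in (2) and a state $z\in L_2(0,t_1;H^1)\cap H^1(0,t_1;(H^1)')$, for every $t_1>0$, such that

$$
\langle z_t,v\rangle+\mathfrak a(z,v)=\sum_iq_iv(x_i),\qquad
q_i=\eta_i(\psi_i-\bar k_iy_i-M_i\sigma_i),\tag{6}
$$

for all $v\in H^1$ and almost all $t$. The $\sigma_i$ are measurable, with $|\sigma_i|\le1$ and $\sigma_iy_i=|y_i|$, so sliding motions are included. By (2), $M_i\ge0$ and $e^{\alpha t}M_i(t)$ is nondecreasing.

Two classical estimates are used. First, the Neumann heat kernel $p_t$ of $v\mapsto(\theta v')'$ on $[0,1]$ is continuous for $t>0$, has unit integral, and satisfies

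$$
0\le p_t(x,\xi)\le Ct^{-1/2}e^{-(x-\xi)^2/(Ct)},\qquad 0<t\le2.\tag{7}
$$

This is Aronson's bound [12] after even periodic reflection. Second, a continuous weak solution of the PDE in $Q=(x-d,x+d)\times(t-d^2,t]$, with $d\le1$, satisfies Moser's local bound [13, Chapter VI]

$$
|z(x,t)|\le Cd^{-3}\iint_Q|z|.\tag{8}
$$

**Lemma 1.** *The closed loop has a unique global solution $(z,M)$. The state is continuous on $[0,1]\times(0,\infty)$, and it is bounded near $t=0$ if $z_0$ is bounded. With $E=\max_i(|\psi_i|-M_i)^+$ and $0<t-s\le2$,*

$$
|z(x,t)|\le\int_0^1p_{t-s}(x,\xi)|z(\xi,s)|\,d\xi
+C\int_s^t\frac{E(r)+(1+\kappa)\|z(r)\|_\infty}{\sqrt{t-r}}\,dr.\tag{9}
$$

*Moreover, $\|z(1)\|_\infty\le C'(\|z_0\|_2+\Phi)$.*

*Proof.* Fix a horizon $t_1$, on which $C'$ may depend in this proof. Agmon's inequality $\|v\|_\infty^2\le\|v\|_2^2+2\|v\|_2\|v'\|_2$ gives

$$
\mathfrak a_k(v,v)\ge\tfrac12\theta_m\|v\|_{H^1}^2-C'\|v\|_2^2 .
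$$

First prescribe continuous gains $M_i\ge0$. As is usual for friction problems [15], replace $\sigma_i$ by $\operatorname{sat}(y_i/\varepsilon)$. The resulting operator from $H^1$ to its dual is Lipschitz, and it is strongly monotone after adding a multiple of the identity. Such an evolution equation has a unique solution in the stated class [14, Chapter 2]. Since

$$
[\operatorname{sat}(y/\varepsilon)-\operatorname{sat}(\tilde y/\tilde\varepsilon)](y-\tilde y)\ge-\varepsilon-\tilde\varepsilon,
$$

Gronwall's lemma shows that these solutions converge in $C([0,t_1];L_2)\cap L_2(0,t_1;H^1)$ as $\varepsilon\to0$. Weak-star limits of the saturations supply the $\sigma_i$.

The difference $w$ of solutions for two prescribed gains $M,\tilde M$ satisfies

$$
\tfrac12\tfrac{d}{dt}\|w\|_2^2+\mathfrak a_k(w,w)\le\sum_i\eta_i|M_i-\tilde M_i|\,|w(x_i)|.
$$

Hence $\int_0^t|w(x_i)|^2\le C'\int_0^t|M-\tilde M|^2$. Let $\mathcal TM$ be the gain that (2) generates from the solution for $M$. Then

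$$
|\mathcal TM-\mathcal T\tilde M|^2(t)\le C'\int_0^t|M-\tilde M|^2\,dr.
$$

An iterate of $\mathcal T$ is therefore a contraction, which proves existence and uniqueness.

Testing (6) with $z$ and using Agmon's inequality bounds $z$ in $L_4(0,t_1;L_\infty)$ by $C'(\|z_0\|_2+\Phi)$. Thus $q_i\in L_4(0,t_1)$. Duhamel's formula reads

$$
z(x,t)=\int_0^1p_{t-s}(x,\xi)z(\xi,s)\,d\xi
+\int_s^t\Big[\int_0^1p_{t-r}(x,\xi)\lambda(\xi) z(\xi,r)\,d\xi+\sum_ip_{t-r}(x,x_i)q_i(r)\Big]dr.\tag{10}
$$

Since $t^{-1/2}\in L_{4/3}(0,2)$, it yields the asserted continuity and boundedness.

Finally, let $w\ge0$ be given by (10) with $z(s)$, $\lambda z$ and $q_i$ replaced by $|z(s)|$, $|\lambda z|$ and $\eta_i(E+\kappa|y_i|)$. If $z>w$ at $x_i$, then $\sigma_i=1$, so $q_i\le\eta_i(E+\kappa|y_i|)$. Testing the equation for $z-w$ with $(z-w)^+$ gives $z\le w$. Likewise $-z\le w$, which proves (9). The last claim follows from (9) with $s=0$, $t=1$ and the $L_4$ bound. ∎

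### 3.2 Main result

Three lemmas precede the theorem. In them, Assumption 3 holds and $z_0$ is bounded, which can be arranged by restarting the solution at $t=1$. For $t\ge T>0$ let

$$
\bar z_T(x,t)=\frac1T\int_{t-T}^t|z(x,r)|\,dr,\qquad S_T(t)=\sup_{t-T\le r\le t}\|z(r)\|_\infty,
$$

$$
\Psi_T(t)=\max_i\sup_{[t-T,t]}|\psi_i|,\qquad
\Omega_T(t)=\max_i\operatorname*{osc}_{[t-T,t]}\psi_i+\alpha T\Psi_T(t).
$$

**Lemma 2.** *(a) Let $Z\in H^1$ be nonnegative and satisfy $-(\theta Z')'+\beta Z\ge0$ weakly in each cell, with a constant $\beta\ge0$. If $x_i$ is a node nearest to $x$ and $\beta\delta(x)^2\le B$, then $Z(x)\ge c_BZ(x_i)$, where $c_B>0$ depends only on $B,\theta_m,\theta_M$.*

*(b) For $w=|z|$ and $t\ge s\ge0$, and for $w=\bar z_T$ and $t\ge s\ge T$,*

$$
e^{\varrho t}\|w(t)\|_\infty\le C\max\Big\{e^{\varrho s}\|w(s)\|_\infty,\ \sup_{s<r\le t}\max_ie^{\varrho r}w(x_i,r)\Big\}.\tag{11}
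$$

*Proof.* (a) The interval with midpoint $x$ and endpoint $x_i$ lies in one cell. On it, let $\phi\ge0$ solve $(\theta\phi')'=\beta\phi$, with $\phi=0$ and $\theta|\phi'|=1$ at the other endpoint. By Gronwall's lemma, $\theta|\phi'|$ stays between $1$ and a constant depending on $B$ and $\theta_m$. Thus $\phi(x)\ge c_B\phi(x_i)$. Comparison gives $Z\ge Z(x_i)\phi/\phi(x_i)$.

(b) Since $\varrho<\mu$, the form $\mathfrak a(v,v)-\varrho\|v\|_2^2$ is coercive on $\mathcal V_0$. Hence there is $\varphi\in1+\mathcal V_0$ with $(\theta\varphi')'+(\lambda+\varrho)\varphi=0$ in each cell, and $\varphi\le C$. Testing with $\varphi^-$ gives $\varphi\ge0$, and (a) with $\beta=\|\lambda\|_\infty$ gives $\varphi\ge c$.

For $0\le v\in\mathcal V_0$, test (6) with $vz/\sqrt{z^2+\varepsilon^2}$, integrate over $[t-T,t]$, drop the nonnegative term containing $z_x^2$, and let $\varepsilon\to0$. This yields Kato's inequality in the averaged form

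$$
\int_0^1(\partial_t\bar z_T)\,v\,dx+\mathfrak a(\bar z_T,v)\le0 .
$$

Thus $\bar z_T$, $z$ and $-z$ are subsolutions in each cell. Comparing them with multiples of the solution $e^{-\varrho t}\varphi$ proves (11). ∎

Fix $T_*>0$ so small that $3T_*\max\{1,\varrho,\|\lambda\|_\infty\}\le1$ and $\sqrt{\theta_MT_*}$ is less than every cell length. A time $T>0$ is called *admissible* if $T(1+\kappa^2+\alpha)\le T_*$.

**Lemma 3.** *Let $T$ be admissible and $t\ge T$, and write $S=S_T(t)$, $\Omega=\Omega_T(t)$. Then*

$$
\Big|\frac1T\int_{t-T}^t(\psi_i-M_i\sigma_i)\,dr\Big|\le CT^{-1/2}S,\tag{12}
$$

$$
|\psi_i(t)|-M_i(t)\le2\Omega+CT^{-1/2}S,\tag{13}
$$

$$
M_i(t)-|\psi_i(t)|\le\Omega+(CT^{-1/2}+\gamma_iT)S\qquad\text{if }y_i(t)\ne0.\tag{14}
$$

*Proof.* Put $\ell=\sqrt{\theta_MT}$. Let $\chi\in H^1$ equal $1$ at $x_i$ and $0$ for $|x-x_i|\ge\ell$, with $\theta\chi'$ constant in between on each side of $x_i$. These constants have modulus at most $\theta_M/\ell$. Therefore, on $[t-T,t]$,

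$$
|\mathfrak a(z,\chi)|\le(4\theta_M/\ell+2\ell\|\lambda\|_\infty)S,\qquad
\Big|\int_0^1z\chi\,dx\Big|\le2\ell S,\qquad |\bar k_iy_i|\le T^{-1/2}S.
$$

Integrating (6) with $v=\chi$ gives (12).

For (13), symmetry allows the assumption $\psi_i(t)>M_i(t)$. Since $\alpha T\le1$, every $r\in[t-T,t]$ satisfies

$$
M_i(r)\le e^{\alpha T}M_i(t)\le M_i(t)+2\alpha T\psi_i(t).
$$

The integrand in (12) is thus at least $\psi_i(t)-M_i(t)-2\Omega$, and (13) follows.

For (14), put $D=\kappa S+4\ell S/(\eta_iT)\le CT^{-1/2}S$. Suppose that $M_i-|\psi_i|\ge D$ throughout $[t-T,t]$. It will be shown that $y_i(t)=0$. Consider the barrier

$$
w(x,r)=\frac ST\Big(t-r+2\Big|\int_{x_i}^x\frac{(\ell-|\xi-x_i|)^+}{\theta(\xi)}\,d\xi\Big|\Big)\ge0 .
$$

One has $w\ge S$ at $r=t-T$ and wherever $|x-x_i|\ge\ell$. For $0\le v\in H^1$ supported in $|x-x_i|\le\ell$, integration by parts gives

$$
\int_0^1(w_rv+\theta w_xv')\,dx\ge\frac ST\int_0^1v\,dx-\frac{4\ell S}{T}v(x_i).
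$$

Subtract this from (6), use $\lambda z\le S/T$, and take $v=(z-w)^+$. The result is

$$
\tfrac12\tfrac d{dr}\|v\|_2^2\le(q_i+4\ell S/T)\,v(x_i).
$$

If $v(x_i)>0$, then $\sigma_i=1$ and $q_i\le\eta_i(\kappa S-D)=-4\ell S/T$. Hence $v\equiv0$, and $y_i(t)\le w(x_i,t)=0$. The same argument for $-z$ gives $y_i(t)=0$.

Consequently, if $y_i(t)\neq0$, then $M_i(r)<|\psi_i(r)|+D$ for some $r\in[t-T,t]$. Together with $M_i(t)\le M_i(r)+\gamma_iTS$, this gives (14). ∎

**Lemma 4.** *If $h$ is admissible, $T\ge h$ and $t\ge T+h$, then*

$$
\bar z_T(x_i,t)\le C\,\frac{(1+\alpha T)h}{T}\,S_{T+h}(t)+\frac{C}{\gamma T}\,\Omega_{T+h}(t).\tag{15}
$$

*Proof.* Let $S,\Psi,\Omega$ refer to the window $[t-T-h,t]$, and let $U=\{r\in[t-T,t]:y_i(r)\ne0\}$. If $U$ is empty, there is nothing to prove. Note that $h^{-1/2}=\gamma h\le\gamma_ih$ and $\Omega_h(r)\le\min\{\Omega,3\Psi\}$ for $r\in U$. Estimates (13) and (14) with window length $h$ give, on $U$,

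$$
\big|M_i-|\psi_i|\big|\le2\Omega+C\gamma_ihS,\qquad M_i\le4\Psi+C\gamma_ihS .
$$

Take $r_1<r_2$ in $U$. The gain is continuous and does not increase on intervals where $y_i=0$, so the second bound holds on all of $[r_1,r_2]$. By (2),

$$
\gamma_i\int_{r_1}^{r_2}|y_i|\,dr=M_i(r_2)-M_i(r_1)+\alpha_i\int_{r_1}^{r_2}M_i\,dr
\le9\Omega+C(1+\alpha T)\gamma_ihS .
$$

Let $r_1\to\inf U$ and $r_2\to\sup U$, and divide by $\gamma_iT$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varrho\in(0,\mu)$. There is a constant $\Gamma$, depending only on the plant and $\varrho$, such that the closed loop (1), (2) has the following properties under either (4) or (5).*

*(i) **Bidirectional or mixed adaptation.** For any $\alpha_i\ge0$, the gains $M_i$ are bounded and*

$$
\|z(t)\|_\infty\le C'\big(e^{-\varrho' t}\|z_0\|_2+\Phi\big),\qquad t\ge1,\tag{16}
$$

*where $\varrho'=\nu(k)$ under (4) and $\varrho'=\varrho$ under (5).*

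*(ii) **Monodirectional adaptation.** If all $\alpha_i=0$, the gains converge and $\|z(t)\|_\infty\to0$ for every $z_0\in L_2(0,1)$.*

*(iii) **Fast adaptation.** Under (5), for bounded $z_0$ and $t\ge h$,*

$$
\|z(t)\|_\infty\le Ce^{-\varrho t}\big(\|z_0\|_\infty+\gamma^{-1/3}\Phi\big)
+C\gamma^{-1/3}\sup_{h\le r\le t}e^{-\varrho(t-r)}\Omega_h(r).\tag{17}
$$

*Proof.* Statement (iii) is proved first, since the others use it.

**Fast adaptation.** Let $K\ge2$ be a number to be chosen. Put $T=Kh$ and $T'=K^2h$, and suppose that $T'$ is admissible. Until $K$ is chosen, all constants are independent of it. For a horizon $t_1\ge h$, define the finite quantities

$$
X=\sup_{0\le t\le t_1}e^{\varrho t}\|z(t)\|_\infty,\qquad
W=\sup_{h\le t\le t_1}e^{\varrho t}\Omega_h(t),\qquad
X_0=\sup_{0\le t\le3T'}\|z(t)\|_\infty .
$$

A window of length $\tau\in[h,3T']$ is a union of at most $2\tau/h$ windows of length $h$, and $\varrho\tau\le1$. Hence, for $\tau\le t\le t_1$,

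$$
e^{\varrho t}S_\tau(t)\le CX,\qquad e^{\varrho t}\Omega_\tau(t)\le C(\tau/h)W .
$$

Since $1/(\gamma h)=\sqrt h$, Lemma 4 gives $e^{\varrho t}\bar z_T(x_i,t)\le C(X/K+\sqrt h\,W)$ for $2T\le t\le t_1$. By (11) with $s=2T$,

$$
e^{\varrho t}\|\bar z_T(t)\|_\infty\le C\big(X_0+X/K+\sqrt h\,W\big),\qquad 2T\le t\le t_1.\tag{18}
$$

Estimate (13), applied on the longer window $T'$, gives

$$
e^{\varrho t}E(t)\le CK^2W+\frac{CX}{K\sqrt h},\qquad T'\le t\le t_1.\tag{19}
$$

Now let $3T'\le t\le t_1$, and average (9) over $s\in[t-2T,t-T]$. By (7), all the kernels $p_{t-s}(x,\cdot)$ involved lie below one function whose integral is at most $C$. Thus

$$
\|z(t)\|_\infty\le C\|\bar z_T(t-T)\|_\infty+C\sqrt T\sup_{[t-2T,t]}E+C(1+\kappa)\sqrt T\,S_{2T}(t).
$$

Admissibility of $T'$ implies $(1+\kappa)\sqrt T\le\sqrt{2/K}$. Inserting (18) and (19), and using $X_0$ for $t\le3T'$, one obtains

$$
X\le C\big(X_0+K^{5/2}\sqrt h\,W+K^{-1/2}X\big).
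$$

Fix $K$ such that $CK^{-1/2}\le1/2$. Then $X\le C(X_0+\sqrt h\,W)$. Moreover, (9) with $s=0$ gives

$$
X_0\le\|z_0\|_\infty+C\sqrt{T'}\,\Phi+C(1+\kappa)\sqrt{T'}\,X_0 .
$$

Condition (5) says that $h(1+\kappa^2+\alpha)\le\Gamma^{-2/3}$. Choose $\Gamma$ so large that $T'$ is admissible and the coefficient of $X_0$ on the right is at most $1/2$. Then $X_0\le2\|z_0\|_\infty+C\sqrt h\,\Phi$, and (17) follows at $t=t_1$.

**Ultimate boundedness.** Under (5), apply (17) from time $1$. Lemma 1 and $\Omega_h\le3\Phi$ give (16), with the bound on $X_0$ covering $1\le t\le1+h$.

Under (4), the form $\mathfrak a_k$ is coercive. Let $\varphi_k$ be its positive principal eigenfunction, scaled so that $\min\varphi_k=1$. Let $\zeta_k$ solve $\mathfrak a_k(\zeta_k,v)=\sum_i\eta_iv(x_i)$ for all $v\in H^1$. Testing with $\zeta_k^-$ shows that $\zeta_k\ge0$. Put

$$
w(t)=\|z(1)\|_\infty e^{-\nu(k)(t-1)}\varphi_k+\Phi\zeta_k,\qquad v=(z-w)^+ .
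$$

Since $\sigma_i=1$ whenever $v(x_i)>0$,

$$
\tfrac12\tfrac d{dt}\|v\|_2^2+\mathfrak a_k(v,v)=\sum_i\eta_i(\psi_i-M_i-\Phi)v(x_i)\le0 .
$$

Hence $z\le w$ for $t\ge1$, and likewise $-z\le w$. Lemma 1 now gives (16).

In both cases, fix an admissible $T$. By (14) and (16), $M_i$ is bounded on the set of times $t\ge1+T$ at which $y_i\ne0$. It does not increase on intervals where $y_i=0$, so it is bounded.

**Monodirectional adaptation.** The gains are nondecreasing and bounded. Hence they converge, and $y_i\in L_1(0,\infty)$ by (2). Also, $z$ and the $q_i$ are bounded for $t\ge1$. For $t\ge2$ and $0<\varepsilon<1$, write (10) at times $t$ and $t+\varepsilon$ with $s=t-1$. Then $\|z(t+\varepsilon)-z(t)\|_\infty$ is at most a constant independent of $t$ times

$$
\|p_{1+\varepsilon}-p_1\|_\infty+\int_0^1\|p_{r+\varepsilon}-p_r\|_\infty\,dr+\sqrt\varepsilon ,
$$

where the kernel norms are taken over $[0,1]^2$. This tends to zero with $\varepsilon$, by (7) and dominated convergence. So $y_i$ is uniformly continuous on $[2,\infty)$, and Barbalat's lemma gives $y_i(t)\to0$. Estimate (11) with $w=|z|$ then gives $\|z(t)\|_\infty\to0$. ∎

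**Remark 1.** The plant enters $\Gamma$ and the constant in (17) only through the nodes, $\theta_m$, $\theta_M$, and upper bounds for $\|\lambda\|_\infty$, $b_i$, $1/b_i$ and $1/(\mu-\varrho)$. Given such bounds and a bound on $|a_i|$, one adaptation rate serves the whole uncertainty class, even with $k_i=0$.

### 3.3 Necessity of the conditions

**Proposition 1.** *Suppose that one of the following holds:*

- *(a) $\mu<0$; or $\mu=0$ and all $\alpha_i>0$;*
- *(b) $\nu(k)<0$ and all $\gamma_i$ are sufficiently small;*
- *(c) $\bar k_i\le-C$ and $\gamma_i\le c|\bar k_i|^3$ for some $i$, with suitable plant constants $c,C$.*

*Then, for any initial gains, there are an initial state and smooth disturbances, bounded together with their derivatives, for which $z$ grows exponentially. If $\mu=0$, then for every tuning some constant disturbances admit a nonzero stationary state $z$.*

*Proof.* For $s>0$ put $k_i(s)=k_i+\gamma_i/(s+\alpha_i)$ and $G(s)=s+\nu(k(s))$. The function $G$ is continuous and tends to $\infty$ as $s\to\infty$. If it is negative somewhere, it has a zero $s>0$. Let $\phi>0$ be the eigenfunction for $\nu(k(s))$, and put $m_i=\gamma_i\phi(x_i)/(s+\alpha_i)$. Substitution shows that

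$$
z=e^{st}\phi,\qquad \psi_i=(M_i(0)-m_i)e^{-\alpha_it},\qquad M_i=m_ie^{st}+\psi_i
$$

solves (2) and (6). It remains to find a negative value of $G$.

In case (a), (3) gives $G(-\mu)<0$ if $\mu<0$, and $G(0^+)<0$ otherwise. In case (b), $G(-\nu(k)/2)<0$ for small $\gamma_i$, by continuity. In case (c), put $n=\eta_i|\bar k_i|$, $\ell=8\theta_M/n$ and $s=n/(4\ell)$. Let $\chi$ be the piecewise linear hat function of half-width $\ell$ at $x_i$. For large $n$ its support contains no other node, and

$$
\mathfrak a_{k(s)}(\chi,\chi)+s\|\chi\|_2^2\le\frac{2\theta_M}{\ell}+(s+\|\lambda\|_\infty)\ell-n+\frac{\eta_i\gamma_i}{s}
=-\frac n2+\|\lambda\|_\infty\ell+\frac{\eta_i\gamma_i}s .
$$

This is negative if $n$ is large and $\eta_i\gamma_i\le ns/4=n^3/(128\theta_M)$.

If $\mu=0$, take for $z$ a corresponding eigenfunction in $\mathcal V_0$. Set $\sigma_i=0$, and let constant $\psi_i$ supply its fluxes at the nodes. ∎

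Thus, for purely monodirectional or purely bidirectional adaptation, a tuning with the properties in Theorem 1 exists exactly when $\mu>0$. The inequality $\nu(k)\ge0$ is necessary if all adaptation rates are to be allowed, and the growth $\kappa^3$ in (5) cannot be reduced.

### 3.4 Unmatched disturbances

The next result gives the input-to-state extension proposed in the conclusions of [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, add a measurable source $f(x,t)$ with $|f|\le\Phi_f$ to the PDE. Then the gains are bounded, and (16) holds with $\Phi+\Phi_f$ in place of $\Phi$. If all $\alpha_i=0$ and $\Delta^2\|\lambda\|_\infty\le\theta_m$, then*

$$
\limsup_{t\to\infty}\|z(t)\|_\infty\le\Delta^2\Phi_f/\theta_m .
$$

*Proof.* Let $z^D$ solve the forced PDE with zero initial value and zero values at the nodes. Let $\zeta\in\mathcal V_0$ solve $-(\theta\zeta')'-\lambda\zeta=1$ in each cell. Then $0\le\zeta\le C\delta$, and comparison gives $|z^D|\le\Phi_f\zeta$.

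For almost all $t$, the function $z^D(t)$ is of class $H^2$ in each cell. Its one-sided fluxes at the nodes therefore exist and are bounded by $C\Phi_f$. Hence $z-z^D$ solves (2) and (6) without a source, with matched disturbances bounded by $\Phi+C\Phi_f$. Theorem 1 applies to it.

Finally, $\zeta'$ vanishes somewhere in each cell, so

$$
\|\zeta\|_\infty\le\frac{\Delta^2}{2\theta_m}\big(1+\|\lambda\|_\infty\|\zeta\|_\infty\big).
$$

Under the stated spacing condition this gives $\|\zeta\|_\infty\le\Delta^2/\theta_m$. ∎

## 4 Accuracy of the bidirectional adaptation

In this section $\gamma_i=\gamma$ and $\alpha_i=\alpha>0$ for all $i$, and $\Phi>0$. Let $\omega:[0,\infty)\to[0,2\Phi]$ be concave and nondecreasing. Let $\mathcal D$ be the class of disturbances satisfying Assumption 2 and

$$
|\psi_i(t)-\psi_i(r)|\le\omega(|t-r|).
$$

The choice $\omega\equiv2\Phi$ adds no restriction, while $\omega(\tau)=\min\{2\Phi,\Phi_d\tau\}$ expresses the derivative bound of [1]. Define

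$$
\mathcal B(x)=\sup\ \limsup_{t\to\infty}|z(x,t)|,
$$

where the supremum is over $\mathcal D$ and all initial data. Define $\mathcal B_2$ and $\mathcal B_\infty$ in the same way from $\|z(t)\|_2$ and $\|z(t)\|_\infty$. Finally, put

$$
R(T)=\frac1\gamma\Big(\alpha\Phi+\frac{\omega(T)}T\Big),\qquad
P_i(t)=\sup_{0\le r\le t}e^{-\alpha(t-r)}|\psi_i(r)| .
$$

**Theorem 2.** *In this setting, let Assumptions 1–3 and (5) hold, with a sufficiently large $\Gamma$ depending only on the plant and $\varrho$. Then, for every $x\in[0,1]$,*

$$
c\,R\big(\gamma^{-2/3}+\delta(x)^2\big)\le\mathcal B(x)\le C\,R\big(\gamma^{-2/3}+\delta(x)^2\big).\tag{20}
$$

*Moreover, $cR(h)\le\mathcal B_\infty\le CR(h)$ and*

$$
c\sup_{h\le T\le1}T^{1/4}R(T)\le\mathcal B_2\le C\Big(\int_0^1R(h+\xi^2)^2\,d\xi\Big)^{1/2}.\tag{21}
$$

*For every disturbance in $\mathcal D$, the gains satisfy*

$$
\limsup_{t\to\infty}|M_i(t)-P_i(t)|\le C\big(\omega(h)+\alpha h\Phi\big).\tag{22}
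$$

*The constants are independent of $\gamma,\alpha,k_i,\Phi,\omega$ and $x$.*

*Proof.* The function $R$ is nonincreasing, $R(2T)\ge R(T)/2$, and $\Omega_T(t)\le\gamma TR(T)$.

**Upper bounds.** Estimate (17), applied from time $1$, gives

$$
\limsup_{t\to\infty}\|z(t)\|_\infty\le C\sqrt h\,\big(\omega(h)+\alpha h\Phi\big)=CR(h).\tag{23}
$$

For $T\ge h$ one has $hR(h)\le TR(T)$ and $\alpha hR(h)\le3\alpha\Phi/\gamma\le3R(T)$. Inserting (23) into (15) thus gives $\limsup_t\bar z_T(x_i,t)\le CR(T)$. By (11),

$$
\limsup_{t\to\infty}\|\bar z_T(t)\|_\infty\le CR(T).
$$

If $\delta(x)^2\le h$, the upper bound in (20) follows from (23). Otherwise, (8) with $d=\delta(x)$ gives $|z(x,t)|\le C\|\bar z_{d^2}(t)\|_\infty$, and the bound follows from the last display. Since $z$ is bounded, the reverse Fatou lemma yields the upper bound in (21).

**Adaptive gains.** Let $D$ be any number larger than the right side of (22), with a suitable $C$. By (13), (14) and (23), there is $t_0$ after which $M_i\ge|\psi_i|-D$ always holds, and $M_i\le|\psi_i|+D$ holds whenever $y_i\neq0$. The function $e^{\alpha t}M_i(t)$ is nondecreasing, and it is constant on intervals where $y_i=0$. Hence, for $t\ge t_0$,

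$$
P_i(t)-D-\Phi e^{-\alpha(t-t_0)}\le M_i(t)\le P_i(t)+D+M_i(t_0)e^{-\alpha(t-t_0)},
$$

which proves (22).

**Lower bounds.** Take $z_0=0$, and apply one signal $\psi$ with $0\le\psi\le A$, $A>0$, at all nodes. Testing (6) with $\min\{z,0\}$ and applying Gronwall's lemma shows that $z\ge0$. By (17), $\limsup_t\|z(t)\|_\infty\le C\sqrt h\,A$.

Apply (12) on a sufficiently late interval of admissible length $K_1h$ on which $\psi=A$. It shows that the mean of $M_i$ there is at least $A-CA/\sqrt{K_1}$. Fix $K_1$ so that this is at least $A/2$, and enlarge $\Gamma$ so that $K_1h$ is admissible. This does not change the constant in (17).

For $T\in[h,1]$ define

$$
Z_s(x)=\frac1T\int_s^\infty e^{-(t-s)/T}z(x,t)\,dt\ge0 .
$$

The energy inequality bounds $\int_t^{t+1}\|z\|_{H^1}^2$ uniformly in $t$, so $Z_s\in H^1$. In each cell,

$$
-(\theta Z_s')'+(T^{-1}-\lambda)Z_s=T^{-1}z(s)\ge0 .
$$

Lemma 2(a) with $\beta=T^{-1}+\|\lambda\|_\infty$ gives

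$$
Z_s(x)\ge cZ_s(x_i)\qquad\text{if }|x-x_i|=\delta(x)\le\sqrt T.\tag{24}
$$

Two signals are now considered.

First let $\psi\equiv A=\Phi$. The lower long-run mean of $M_i$ is at least $\Phi/2$. Integrating (2) shows that the lower long-run mean of $y_i$ is at least $\alpha\Phi/(2\gamma)$. Since $T\partial_sZ_s(x_i)=Z_s(x_i)-y_i(s)$ and $Z_s$ is bounded, it follows that

$$
\limsup_{s\to\infty}Z_s(x_i)\ge\frac{\alpha\Phi}{2\gamma}.
$$

Next, if $\omega(T)>0$, let $A=\omega(T)/2$, and let $\psi$ be a train of trapezoidal pulses. Each rises linearly from $0$ to $A$ in time $T$, stays at $A$ for time $K_1h$, and returns to $0$ in time $T$. The pulses start at times $t_n$ with $t_{n+1}-t_n\to\infty$. By concavity and monotonicity, $A\min\{1,\tau/T\}\le\omega(\tau)$, so $\psi$ belongs to $\mathcal D$.

By (17), the state decays exponentially in the gaps. Since $\alpha>0$ and $M_i$ is bounded, $M_i(t_n)\to0$. During each late pulse, $M_i$ reaches $A/2$ by time $t_n+(1+K_1)T$. Thus (2) gives

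$$
\gamma\int_{t_n}^{t_n+(1+K_1)T}y_i\,dt\ge\frac A2-o(1),
\qquad\text{and so}\qquad
\limsup_{s\to\infty}Z_s(x_i)\ge\frac{c\,\omega(T)}{\gamma T}.
$$

For one of the two signals, therefore, $\limsup_sZ_s(x_i)\ge cR(T)$. As $Z_s$ is an average of later values of $z$, (24) with $T=h+\delta(x)^2\le1$ proves the lower bound in (20). Taking $x=0$ gives the lower bound on $\mathcal B_\infty$. The set in (24) has measure at least $c\sqrt T$, and $\|Z_s\|_2\le\sup_{t\ge s}\|z(t)\|_2$. This proves the lower bound in (21). ∎

Evaluating these bounds for $\omega(\tau)=\min\{2\Phi,H\tau^s\}$, with $H>0$ and $0\le s\le1$, gives the following exact orders as $\gamma\to\infty$ with all other data fixed.

| Disturbances | $\mathcal B_\infty$ | $\mathcal B_2$ | $\mathcal B(x)$, $x$ not a node |
|---|---|---|---|
| bounded ($s=0$) | $\gamma^{-1/3}$ | $\gamma^{-1/2}$ | $\gamma^{-1}$ |
| Hölder, $s\ne3/4$ | $\gamma^{-(1+2s)/3}$ | $\gamma^{-\min\{1/2+2s/3,\,1\}}$ | $\gamma^{-1}$ |
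| Lipschitz ($s=1$) | $\gamma^{-1}$ | $\gamma^{-1}$ | $\gamma^{-1}$ |

**Remark 2.** The $L_2$ order $\gamma^{-1/2}$ of [1] is thus attained for the class of all bounded disturbances, where it is caused by layers of width $\gamma^{-1/3}$ at the actuators. If $|\dot\psi_i|\le\Phi_d$, the ultimate error is at most $C(\Phi_d+\alpha\Phi)/\gamma$ everywhere. The gain then follows the fading peak $P_i$ to within $C(\Phi_d+\alpha\Phi)\gamma^{-2/3}$. This is consistent with the decrease of the gains observed experimentally in [1] after a drop in the disturbance amplitude.

**Remark 3.** It is noted in [1, Remark 1] that the bidirectional proof does not yield convergence in the limit $\alpha\to0$. Theorem 2 shows that the obstruction lies in the closed loop itself. For fixed $\gamma$ above the threshold and $\omega\not\equiv0$, the worst-case error $\mathcal B(x)$ stays bounded away from zero as $\alpha\downarrow0$. At $\alpha=0$ it is zero by Theorem 1(ii).

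## 5 Conclusions

The adaptive relay law of [1] can be tuned successfully exactly when the sliding motion is exponentially stable. For such plants, either stabilizing proportional gains or fast adaptation give ultimate boundedness in the maximum norm under bounded measurable matched disturbances. In the monodirectional case they give convergence to zero. For fast bidirectional adaptation with equal parameters, the spatial profile of the worst-case error has been determined up to constants.

The analysis concerns the ideal continuous-time relay with exact measurements. The constants have not been optimized, and the exact boundary of the stabilizing parameter region has not been determined. Sampling and measurement noise, which limit the useful adaptation rate in practice, remain to be studied.
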